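# A Sharp Bound for the Self-Learned Voted Classifier with an Application to the Bayes Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of a majority vote is at most twice that of its Gibbs classifier. We ask what becomes of this factor when the vote is repeatedly retrained on its own confident predictions. We study the uniform vote over a $d$-dimensional version space of linear classifiers, with margin threshold $1-2\varepsilon$. For arbitrary unlabeled sets the factor degrades to $1/\varepsilon$. We prove that with enough unlabeled data of full support it is at most $\exp(C(1+\ln^2(1/\varepsilon)/d))$, whatever the labels and the number of rounds. The exponent is optimal up to a constant for $\ln(1/\varepsilon)\le cd$. The factor is thus bounded down to $\varepsilon=e^{-\sqrt d}$, and more cautious thresholds can make it exponential in $d$. As an application, we show that for every fixed threshold of at least $0.82$ the output approaches the Bayes point as $d$ grows, and the worst-case factor tends to $e$.

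## 1 Introduction

A self-learning algorithm pseudo-labels the examples whose margin exceeds a threshold, retrains, and starts again. Amini, Laviolette and Usunier [2] bounded the error of a majority vote above such a threshold, using the Gibbs risk and the distribution of margins. Their bound, like its multi-class extension [5], describes a single round. Later rounds use votes trained on pseudo-labels, which can drift away from the vote that was certified.

The analyses of the whole loop that we know concern other retraining rules. They assume a mixture model [7,20], an expansion property [23] or Massart noise [11], or they give a bound that grows with the number of rounds [14].

We determine how far the *initial* Gibbs risk controls the *final* classifier when the voters are linear and retraining is exact, meaning that it discards the voters that contradict a pseudo-label. With unlimited unlabeled data, each round replaces the version space by its floating body [19]. In the plane, a similar iteration is known as affine erosion [18]. The risk of a voter is at most the Gibbs risk divided by its half-space depth [9,10], so the problem is to find the depth of the point to which iterated floating bodies shrink.

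The answer requires precise volume estimates. The classical ones, stated for centroid bodies [13,21], lose a factor $e^{O(d)}$. We obtain the volume of the level set at height $r$ of the Cramér transform up to a factor $e^{O(r+\ln d)}$. Our proofs use three recent results on log-concave measures [3,8,16], which we state where needed.

Section 2 gives the bound and shows that it is tight. Section 3 relates self-learning to the Bayes point, and section 4 discusses the scope of the results.

## 2 Bounds on the Risk of the Self-Learned Classifier

Examples lie in $\mathbb R^{d+1}$. The voters are the linear classifiers whose last weight is normalized to one:
$$h_w(\mathbf x)=\operatorname{sgn}\langle (w,1),\mathbf x\rangle,\qquad w\in\mathbb R^d .$$
The posterior $Q$ is uniform on a convex body $K$, such as the version space left by the labeled data under a flat prior.

As in [2], $B_Q$ is the majority vote, $G_Q$ the Gibbs classifier and $m_Q(\mathbf x)=|\mathbb E_{w\sim Q}h_w(\mathbf x)|$ the unsigned margin. We write $P_u$ and $R_u$ for the uniform distribution and the risk on the unlabeled set $X_{\mathcal U}$. The joint risk is $R_{u\wedge\theta}(B_Q)=P_u(B_Q\text{ errs and }m_Q>\theta)$. The letters $c,C$ denote positive universal constants that may change from line to line.

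Fix a threshold $\theta=1-2\varepsilon$ with $0<\varepsilon<1/e$, and put $p=\ln(1/\varepsilon)$. Starting from $K_0=K$, the algorithm repeats three steps.

1. Let $Q_n$ be uniform on $K_n$.
2. Give the pseudo-label $B_{Q_n}(\mathbf x)$ to each $\mathbf x\in X_{\mathcal U}$ with $m_{Q_n}(\mathbf x)>\theta$.
3. Obtain $K_{n+1}$ from $K_n$ by deleting, for each such $\mathbf x$, the open half-space of voters contradicting its pseudo-label.

Each deleted half-space has $Q_n$-mass below $\varepsilon$, and a pseudo-label never changes. Define the *depth* and the *floating body* by
$$\operatorname{dep}_K(w)=\inf\{Q(H): H\ni w\text{ a closed half-space}\},\qquad K^\varepsilon=\{\operatorname{dep}_K\ge\varepsilon\}.$$
Then $K_1\supseteq K^\varepsilon$, with equality if $X_{\mathcal U}$ is dense. Grünbaum's inequality states that a half-space containing the mean of a log-concave law has mass at least $1/e$ (see [17]). Hence every $K_n$ is a convex body.

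We call $X_{\mathcal U}$ *rich* if
$$\operatorname{vol}(K_1)\le(1+\varepsilon/4)\operatorname{vol}(K^\varepsilon).$$
As an i.i.d. sample from any marginal of full support grows, $K_1$ decreases almost surely to $K^\varepsilon$. Such a sample is therefore rich from some size on.

When $X_{\mathcal U}$ is dense, each round multiplies every width of $K_n$ by at most $1-\varepsilon/d$, because a cap of relative width $\lambda$ has mass at most $d\lambda$. The bodies thus shrink to a point $w_\infty=w_\infty(K)$. Let $A_d(\varepsilon)$ be the supremum of the ratio of true risks $R(h_{w_\infty})/R(G_Q)$, over all $K$ and all data distributions with a marginal of full support. Then
$$A_d(\varepsilon)=\sup_K\ 1/\operatorname{dep}_K(w_\infty).\tag{1}$$
Indeed, when $h_{w_\infty}$ errs, so does a half-space of voters containing $w_\infty$. Conversely, a distribution can put almost all its mass on an example for which this half-space has almost minimal mass.

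### 2.1 Main Result

**Theorem 1** *Let $\alpha=\exp(-C(1+p^2/d))$, with $C$ a large enough universal constant. For every $K$, every rich $X_{\mathcal U}$ and every $n$, the vote $B_{Q_n}$ agrees with $B_Q$ on all $\mathbf x\in X_{\mathcal U}$ with $m_Q(\mathbf x)>1-2\alpha$. Consequently, whatever the true labels of a finite rich set,*
$$R_u(B_{Q_n})\ \le\ R_{u\wedge(1-2\alpha)}(B_Q)+P_u(m_Q\le1-2\alpha)\ \le\ R_u(G_Q)/\alpha.\tag{2}$$
*Moreover, $A_d(\varepsilon)\le1/\alpha$.*

Any PAC-Bayes bound on the initial Gibbs risk, or the bound of [2] on the joint risk, can be inserted in (2). It then holds for all rounds at once.

The same statement with $\alpha=\varepsilon$ holds for any unlabeled set, since the examples concerned are pseudo-labeled in the first round. Without richness nothing better is true. Take $K=[0,1]^d$ and examples that test $w_1>s$, where $s$ runs over a grid of $[0,1-\varepsilon]$ of mesh below $\varepsilon^2$. Repeat the last test, $s=1-\varepsilon$, many times. Each round removes a left part of the interval and never a right part, until only $w_1\ge1-\varepsilon$ remains. If the true weight is smaller, the final risk is close to $1$ and the initial Gibbs risk is close to $\varepsilon$.

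The next proposition shows that the term $p^2/d$ is needed even with unlimited data.

**Proposition 2** *There are constants $c,C>0$ such that $A_d(\varepsilon)\ge\exp(cp^2/d)$ whenever $C\sqrt d\le p\le cd$.*

For a simplex, symmetry forces $w_\infty$ to be the centroid, so
$$A_d(\varepsilon)\ge(1+1/d)^d\ge2.\tag{3}$$
Together these results give
$$\ln A_d(\varepsilon)=\Theta\Big(1+\frac{\ln^2(1/\varepsilon)}{d}\Big)\qquad\text{for } e^{-cd}\le\varepsilon<1/e .$$

### 2.2 Proofs

All the statements are affinely invariant. We take $Q$ isotropic, that is, centered with identity covariance.

Let $\Lambda(\xi)=\ln\mathbb E_Qe^{\langle\xi,w\rangle}$, let $\Lambda^*$ be its Legendre transform (the Cramér transform), and put $L_r=\{\Lambda^*\le r\}$. The tilted law $\mu_\xi\propto e^{\langle\xi,w\rangle}Q$ is log-concave, with mean $a(\xi)=\nabla\Lambda(\xi)$ and covariance $\Sigma(\xi)=\nabla^2\Lambda(\xi)$. The map $a$ is a diffeomorphism of $\mathbb R^d$ onto the interior of $K$. Set
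$$I(\xi)=\Lambda^*(a(\xi))=\mathrm{KL}(\mu_\xi\|Q),\qquad F=\ln\det\Sigma,\qquad \sigma^2=\xi^\top\Sigma(\xi)\xi .$$
We also view $\sigma$ as a function of $w=a(\xi)$. Chernoff's bound gives $\operatorname{dep}_K\le e^{-\Lambda^*}$. Giannopoulos and Pafis [8, Theorem 1.3] proved that, with universal constants,
$$c_0\frac{e^{-\Lambda^*}}{1+\sigma}\le\operatorname{dep}_K\le C_0\frac{e^{-\Lambda^*}}{1+\sigma}.\tag{4}$$

Letwin [16, Theorem 1.2] proved that for isotropic log-concave $Y$ and symmetric $M$,
$$\operatorname{Var}\langle MY,Y\rangle\le8\|M\|_{HS}^2,\quad\text{and hence}\quad\|\mathbb E\langle v,Y\rangle YY^\top\|_{HS}\le\sqrt8\,|v| .\tag{5}$$
It follows that at every $\xi$,
$$|\partial_v(v^\top\Sigma v)|\le3(v^\top\Sigma v)^{3/2},\qquad|\partial_vF|\le3\sqrt{d\,v^\top\Sigma v},\qquad\operatorname{tr}(\Sigma^{-1}\nabla^2F)\le6d.\tag{6}$$
To check this, take coordinates in which $Y\sim\mu_\xi$ is isotropic. Then $\partial_v\Sigma=\mathbb E\langle v,Y\rangle YY^\top$ and $\partial_vF=\operatorname{tr}\partial_v\Sigma$, while $\operatorname{tr}\nabla^2F=\operatorname{Var}|Y|^2-2d-\sum_k\|\partial_k\Sigma\|_{HS}^2$.

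Finally, Ent denotes differential entropy, and we write
$$D_\eta(w)=\Lambda^*(w)-\langle\eta,w\rangle+\Lambda(\eta),\qquad Z(\eta,t)=\int_Ke^{-D_\eta(w)/t}dw,\qquad V(r)=\Big(\frac{4\pi er}{d}\Big)^{d/2}.$$

**Lemma 3** *For all $\eta\in\mathbb R^d$ and $t,r>0$,*
$$\ln Z(\eta,t)\le\tfrac d2\ln(2\pi t)+\tfrac12F(\eta)+td,\tag{7}$$
$$\tfrac12F(\eta)\le I(\eta)/t+6td,\tag{8}$$
$$\frac{V(r)e^{-10r}}{e(d+1)}\le\operatorname{vol}(L_r)\le V(r)e^{2r}.\tag{9}$$

**Proof** We prove (7) by the parabolic maximum principle. Let $U(\eta,t)=\Lambda(\eta)+t\ln Z(\eta,t)$, and let $\nu$ be the probability density proportional to $e^{-D_\eta/t}$. Differentiation gives $\partial_tU=\operatorname{Ent}(\nu)$ and $\nabla_\eta^2U=\operatorname{Cov}(\nu)/t$. We must show that
$$\Gamma=U-\Lambda-\tfrac{td}2\ln(2\pi t)-\tfrac t2F-t^2d$$
is nonpositive. Gaussians maximize entropy for a given covariance, so
$$\partial_t\Gamma\le\tfrac12\ln\det(\Sigma^{-1}\nabla^2U)-2td\le\tfrac12\big(\operatorname{tr}(\Sigma^{-1}\nabla^2U)-d\big)-2td.\tag{10}$$

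We first need a crude bound. Integrating the first inequality of (6) gives
$$\Lambda(\eta+\zeta)-\Lambda(\eta)-\langle\zeta,a(\eta)\rangle\le\zeta^\top\Sigma(\eta)\zeta$$
whenever the right side is at most $1/36$. Hence $D_\eta(w)\ge c\min(|y|^2,|y|)$, where $y=\Sigma(\eta)^{-1/2}(w-a(\eta))$. Thus $Z\le C_de^{F/2}(t^{d/2}+t^d)$. For each $t_0$ we get $\Gamma\le C_{d,t_0}\,t$ on $\mathbb R^d\times(0,t_0]$.

Let $\lambda>0$, and suppose that $\Gamma-\lambda(\Lambda+td)$ is positive somewhere on this set. Since $\Lambda\ge0$ tends to infinity with $|\eta|$, the crude bound shows that the maximum is attained. At the maximum,
$$\partial_t\Gamma\ge\lambda d\qquad\text{and}\qquad\nabla^2U\preceq(1+\lambda)\Sigma+\tfrac t2\nabla^2F.$$
But then (6) and (10) give $\partial_t\Gamma\le\lambda d/2-td/2$, a contradiction. Letting $\lambda\to0$ proves (7). The upper bound in (9) follows from $\operatorname{vol}(L_r)\le e^{r/t}Z(0,t)$ with $t=2r/d$.

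Next we construct a random point $Y$ of $K$ such that
$$\operatorname{Ent}(Y)\ge\tfrac d2\ln(2\pi et)+\tfrac12F(\eta)-5td,\qquad\mathbb E\Lambda^*(Y)\le I(\eta)+\tfrac{td}2.\tag{11}$$
We use stochastic localization [4,15]. Let $W$ have the law of $\Sigma(\eta)^{-1/2}(w-a(\eta))$ under $\mu_\eta$. Observe $O_s=sW+\beta_s$, where $\beta$ is an independent Brownian motion. The conditional law of $W$ given $O_s$ is log-concave. Its mean $b_s$ and covariance $S_s$ satisfy
$$dS_s=\sum_kM_k\,d\tilde\beta^k_s-S_s^2\,ds,\qquad M_k=\mathbb E\big[(W-b_s)_k(W-b_s)(W-b_s)^\top\mid O_s\big],$$
for a Brownian motion $\tilde\beta$. By Itô's formula and (5), the drift of $\ln\det S_s$ is
$$-\operatorname{tr}S_s-\tfrac12\sum_k\|S_s^{-1/2}M_kS_s^{-1/2}\|_{HS}^2\ge-5\operatorname{tr}S_s .$$
The martingale part has bounded integrands, since $W$ is bounded. As $\mathbb E\operatorname{tr}S_s\le d$, we obtain $\mathbb E\ln\det S_t\ge-5td$.

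The map $O_t\mapsto b_t$ is injective with Jacobian matrix $S_t$. Therefore
$$\operatorname{Ent}(b_t)=\operatorname{Ent}(O_t)+\mathbb E\ln\det S_t\ge\tfrac d2\ln(2\pi et)-5td.$$
Put $Y=a(\eta)+\Sigma(\eta)^{1/2}b_t$. The function $D_\eta$ is the Cramér transform of $\mu_\eta$. So $D_\eta(Y)$ is at most the divergence of the conditional law of $W$ from its initial law. The expectation of this divergence is the mutual information of $W$ and $O_t$, which is at most $td/2$. Since $\mathbb EY=a(\eta)$, this proves (11).

Now use the variational inequality
$$\operatorname{Ent}(Y)\le\lambda\,\mathbb E\Lambda^*(Y)+\ln\int_K e^{-\lambda\Lambda^*}.\tag{12}$$
With $\lambda=1/t$, together with (11) and with (7) at $\eta=0$, it gives (8).

By the Brunn–Minkowski inequality, $s\mapsto\operatorname{vol}(L_s)^{1/d}$ is concave on $[0,\infty)$. Hence there is $b\in[0,d/r]$ with $\operatorname{vol}(L_s)\le\operatorname{vol}(L_r)e^{b(s-r)}$ for all $s\ge0$. For $\lambda=b+1/r$,
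$$\int_K e^{-\lambda\Lambda^*}=\int_0^\infty\lambda e^{-\lambda s}\operatorname{vol}(L_s)\,ds\le(d+1)e^{-br}\operatorname{vol}(L_r).$$
Taking $\eta=0$ and $t=2r/d$ in (11) and (12) gives the lower bound in (9). $\square$

**Proof of Theorem 1** The first inequality of (2) follows from the agreement statement. The second holds because each example counted in the middle term has Gibbs error at least $\alpha$.

Let $p_0$ be a large constant. If $p\le p_0$ or $p\ge d$, then $\alpha\le\varepsilon$ and the first round suffices. Otherwise we prove that for every closed half-space $H$,
$$Q(H)<\alpha\ \Longrightarrow\ Q_1(H)<\varepsilon.\tag{13}$$
An example with $m_Q>1-2\alpha$ then keeps its vote under $Q_1$ and is pseudo-labeled by the second round. For dense $X_{\mathcal U}$, (13) shows that $K_2$ misses $H$, so $\operatorname{dep}_K(w_\infty)\ge\alpha$.

Put
$$q=p-\tfrac12\ln p,\qquad\mathcal E=p+d/p,\qquad\Delta=C_1(1+p/\sqrt d).$$
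Lemma 4 below shows that, for a suitable constant $C_1$,
$$\operatorname{vol}(K^\varepsilon)\ge V(q)e^{-C\mathcal E},\qquad\operatorname{vol}(K^\varepsilon\setminus L_{q+\Delta})\le\tfrac\varepsilon4\operatorname{vol}(K^\varepsilon).\tag{14}$$

Let $H=\{\langle v,w\rangle\ge s\}$ and $J=C_2(1+p^2/d)$. Choose a positive multiple $\eta$ of $v$ with $I(\eta)=J$, and let $H'=\{\langle\eta,w-a(\eta)\rangle\ge0\}$. Grünbaum's inequality gives $\mu_\eta(H')\ge1/e$. By data processing,
$$J\ge e^{-1}\ln(1/Q(H'))-\ln2.$$
So if $Q(H)<e^{-3(J+1)}$, then $H\subseteq H'$, and $D_\eta\le\Lambda^*-J$ on $H$.

Take $t=2q/d$, and apply (7) at $t$ and (8) at $2t$:
$$\operatorname{vol}(L_{q+\Delta}\cap H)\le e^{(q+\Delta-J)/t}Z(\eta,t)\le V(q)\exp\Big(-\frac{d(J-2\Delta)}{4q}+26q\Big).$$
For $C_2\ge4C_1$, the exponent is at most $(26+C_1-C_2/4)\mathcal E$. By (14), the right side is at most $\frac\varepsilon4\operatorname{vol}(K^\varepsilon)$ when $C_2$ is large. Adding the volumes of $K^\varepsilon\setminus L_{q+\Delta}$ and $K_1\setminus K^\varepsilon$, we get
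$$\operatorname{vol}(K_1\cap H)\le\tfrac{3\varepsilon}4\operatorname{vol}(K^\varepsilon)<\varepsilon\operatorname{vol}(K_1),$$
which proves (13). $\square$

**Lemma 4 (equation (14))** *There are constants $p_0,C_1,C$ such that (14) holds whenever $p_0\le p\le d$.*

**Proof** As in [8], we use polar coordinates in the tilt parameter, $\xi=e^\rho\omega$ with $|\omega|=1$. The volume element of $w=a(\xi)$ is $f\,d\rho\,d\omega$, where $\ln f=\rho d+F$. Along a ray, $I$ increases from $0$ to $\infty$, and (6) gives
$$I'=\sigma^2,\qquad\sigma'\le\sigma+\tfrac32\sigma^2,\qquad|(\ln f)'-d|\le3\sqrt d\,\sigma\le\tfrac d2+5I',\tag{15}$$
with derivatives taken in $\rho$.

*First inequality.* Let $r=q-C_3$, so that $r\ge p/2$ for large $p_0$. Call a point of $L_r$ *good* if $\sigma^2\le pe^{2(r-\Lambda^*)}$. By (4), a good point has depth at least $c_0e^{-r}/(2\sqrt p)$. This is at least $\varepsilon$ for a suitable $C_3$.

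Fix a ray, let $\rho_*$ satisfy $I=r$, and put $f_*=f(\rho_*)$. The values $\rho<\rho_*$ that are not good have total length
$$\int_{\text{not good}}\frac{dI}{\sigma^2}\le\frac1p\int_0^re^{-2(r-s)}ds\le\frac1{2p}.$$
So at least half of $[\rho_*-1/p,\rho_*]$ is good. By (15), $f\ge f_*e^{-3d/(2p)-5p}$ on this interval, whereas $\int_{-\infty}^{\rho_*}f\le\frac2df_*e^{5p}$. Good points therefore fill a fraction at least $e^{-C\mathcal E}$ of $L_r$. We conclude with (9), using $V(r)\ge V(q)e^{-C_3d/p}$ and $\mathcal E\ge2\sqrt d$.

*Second inequality.* Recall that $K^\varepsilon\subseteq L_p$, and take $C_1\ge3$. If $p\ge d^{3/5}$, then $\frac12\ln p\le3p^{1/6}\le\Delta$, and the set in question is empty.

Suppose that $p<d^{3/5}$. By (4), on $K^\varepsilon\setminus L_{q+\Delta}$ we have
$$\sigma\le C_0e^{-C_1}\sqrt p\le\sqrt p/20$$
when $C_1$ is large. Move every point of this set by increasing $\rho$ by $1/\sqrt p$. As long as $\sigma\le\sqrt p/10$, (15) gives $\sigma'\le p/40$ for $p\ge100$. Thus $\sigma$ stays below $\sqrt p/10$, and $I$ increases by at most $\sqrt p/100$.

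For large $p_0$, the image therefore lies in $L_{q+\sqrt p/10}$. By (15), the move multiplies volumes by at least $\exp(d/(2\sqrt p)-\sqrt p)$. Hence (9) gives
$$\operatorname{vol}(K^\varepsilon\setminus L_{q+\Delta})\le V(q)\exp\Big(\frac d{10\sqrt p}-\frac d{2\sqrt p}+Cp\Big).$$
Since $d/\sqrt p\ge p^{1/6}\mathcal E/2$, the first inequality of (14) completes the proof for large $p_0$. $\square$

**Proof of Proposition 2** We construct $K$ so that a hyperplane almost separates $Q$ from $Q_1$. The point $w_\infty$ then cannot be deep in both $K$ and $K_1=K^\varepsilon$.

Let $T$ be an isotropic image of the half-disc, let $Y$ be uniform on $T$, and put $\gamma=\mathbb E|Y|^2Y$. We claim that $\gamma\ne0$. On the upper half of the unit disc,
$$\mathbb Ey_2=m=\tfrac4{3\pi},\qquad\mathbb Ey_1^2=\mathbb Ey_2^2=\tfrac14,\qquad\mathbb Ey_1^2y_2=\tfrac m5,\qquad\mathbb Ey_2^3=\tfrac{2m}5.$$
The component of $\gamma$ along the axis of symmetry is thus a positive multiple of $\frac{2m^2-7/20}{1/4-m^2}-\frac15$. This is nonzero because $m^2\ne2/11$.

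Let $k=\lfloor d/2\rfloor$ and $K=T^k$, with an extra factor $[-\sqrt3,\sqrt3]$ if $d$ is odd. Both $\Lambda^*$ and $\sigma^2$ are sums over the factors.

We use the fact that $\operatorname{Var}_g(\ln g)\le j$ for a log-concave density $g$ on $\mathbb R^j$ (see [6]). It gives $\sigma^2\le2$ on each factor. Near the origin of a factor, $\sigma^2/\Lambda^*\to2$. Hence $\sigma^2\le C\Lambda^*$ on each factor, and so on $K$. By (4), $L_r\subseteq K^\varepsilon$ for $r=q-C_4$, with $C_4$ a constant.

Let $\nu$ be the product measure with density $e^{-\Lambda^*/t}/Z(0,t)$. Put $\ell(w)=\sum_{i\le k}\langle\gamma,w_i\rangle$, where $w_i\in T$ is the $i$-th block. The Cramér transform of $T$ is
$$\tfrac12|y|^2-\tfrac16\mathbb E\langle Y,y\rangle^3+O(|y|^4).$$
Laplace's method on each factor gives, as $t\to0$ and uniformly in $d$,
$$\mathbb E_\nu\Lambda^*=td\,(\tfrac12+o(1)),\qquad\mathbb E_\nu\ell=kt|\gamma|^2(\tfrac12+o(1)).$$
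Since $p/d$ is small, by continuity we can choose $t=\Theta(p/d)$ with $\mathbb E_\nu\Lambda^*+2t\sqrt d=r$. As $\operatorname{Var}_\nu\Lambda^*\le t^2d$, Chebyshev's inequality gives $\nu(r-4t\sqrt d\le\Lambda^*\le r)\ge3/4$. Therefore
$$\operatorname{vol}(K^\varepsilon)\ge\tfrac34Z(0,t)\,e^{r/t-4\sqrt d}.$$

Put $s=kt|\gamma|^2/4=\Theta(p)$. The factors are bounded, so $\nabla^2\Lambda^*=\Sigma^{-1}\succeq c\,\mathrm{Id}$. Thus $\nu$ is $(c/t)$-strongly log-concave, and $\ell$ is sub-Gaussian under $\nu$ with variance proxy $Ckt$. It follows that $\nu(\ell\le s)\le e^{-cp}$, and
$$\operatorname{vol}(L_{q+\Delta}\cap\{\ell\le s\})\le Z(0,t)\,e^{(q+\Delta)/t-cp}.$$
For $p\ge\sqrt d$ we have $(q+\Delta-r)/t\le C\sqrt d$. The last two displays and (14) now give
$$Q_1(\ell\le s)\le\varepsilon/4+e^{C\sqrt d-cp}\le e^{-c'p},$$
provided $p/\sqrt d$ is large enough. On the other hand, Hoeffding's inequality gives $Q(\ell\ge s)\le e^{-cp^2/d}$.

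If $\ell(w_\infty)\ge s$, then $\operatorname{dep}_K(w_\infty)\le e^{-cp^2/d}$. Otherwise $\operatorname{dep}_{K_1}(w_\infty)\le e^{-c'p}\le e^{-c'p^2/d}$. The algorithm has the same limit when started from $K_1$, so (1) gives the result in both cases. $\square$

## 3 Relationship with the Bayes point

The centroid of the version space is known as the *Bayes point* [12]. By Grünbaum's inequality, its risk is at most $e$ times the Gibbs risk (see [9,10]). For fixed thresholds, self-learning finds this point in high dimension.

**Theorem 5** *Fix $0<\varepsilon\le0.09$ and $0<\delta<1/e$. For $d\ge d_0(\varepsilon,\delta)$ and every $K$, Theorem 1 holds with $\alpha=1/e-\delta$, and the centroid $\bar w$ of $K$ satisfies*
$$|\operatorname{Cov}(Q)^{-1/2}(w_\infty-\bar w)|\le\delta.$$
*In particular, $\lim_{d\to\infty}A_d(\varepsilon)=e$.*

For $\theta=0.95$, for instance, the factor is $40$ on arbitrary unlabeled sets and at most $e+o(1)$ on rich ones.

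We again take $Q$ isotropic, and write $\kappa_k=\nabla^k\Lambda(0)$ for its cumulant tensors. Bizeul, Klartag and Lehec [3, Section 1] state, and go on to prove, that
$$\|\kappa_k(v,\cdot,\dots,\cdot)\|_{HS}\le C_k|v|,\tag{16}$$
where, in this section, $C_k$ denotes a constant depending only on $k$. The next lemma will make a random marginal of $Q$ almost independent of every orthogonal marginal.

**Lemma 6** *If $\omega$ is uniform on the unit sphere and $k\ge3$, then*
$$\mathbb E\sup_{|v_2|,\dots,|v_k|\le1}\kappa_k(\omega,v_2,\dots,v_k)\le C_kd^{-1/6}.$$

**Proof** We combine PAC-Bayesian smoothing, applied to random tensors in [1], with the information bound of [22].

Let $\Psi(\mathbf v)=\kappa_k(\cdot,v_2,\dots,v_k)\in\mathbb R^d$. Let $g$ be a standard Gaussian vector, and let $\mathbf v=\mathbf v(g)$ be a measurable maximizer of $\langle g,\Psi(\mathbf v)\rangle$. Obtain $\tilde{\mathbf v}$ by adding independent Gaussian noise of standard deviation $s=d^{-1/3}$ to every coordinate.

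Expand $\Psi(\tilde{\mathbf v})-\Psi(\mathbf v)$ by multilinearity. By (16), a term with $1\le j\le k-2$ noise arguments has $L^2$ norm at most $C_ks^j$. The remaining term has norm $s^{k-1}\|\kappa_k\|_{HS}\le C_ks^2\sqrt d$. The difference thus has $L^2$ norm at most $C_kd^{-1/6}$.

Let $\tilde\Psi$ be the projection of $\Psi(\tilde{\mathbf v})$ onto the centered ball whose radius is the constant in (16). This ball contains $\Psi(\mathbf v)$, so Cauchy–Schwarz gives
$$\mathbb E\langle g,\Psi(\mathbf v)-\tilde\Psi\rangle\le C_kd^{1/3}.$$
The mutual information of $g$ and $\tilde{\mathbf v}$ is at most $k/(2s^2)$. The Donsker–Varadhan inequality gives
$$\lambda\,\mathbb E\langle g,\tilde\Psi\rangle\le k/(2s^2)+C_k\lambda^2.$$
Taking $\lambda=d^{1/3}$ yields $\mathbb E\langle g,\Psi(\mathbf v)\rangle\le C_kd^{1/3}$. It remains to divide by $\mathbb E|g|\ge c\sqrt d$. $\square$

**Lemma 7** *Let $N$ be standard Gaussian, and let $Y$ be an independent centered log-concave real variable. If $z\ge\sqrt{e-1}$, then $P(N+Y\ge z)\ge P(N\ge z)$.*

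**Proof** We may assume $m=\mathbb EY_+=\mathbb EY_->0$. Let $s=P(Y>0)\ge1/e$ and $x=zm/(1-s)$, and let $\varphi$ be the Gaussian density. The difference of the two probabilities is
$$\int_0^\infty P(Y>y)\varphi(z-y)\,dy-\int_0^\infty P(Y<-y)\varphi(z+y)\,dy .$$
The function $y\mapsto\int_y^\infty P(Y>y')\,dy'$ is log-concave, hence at most $me^{-sy/m}$. Also $\varphi(z-y)\ge\varphi(z)$ on $[0,2z]$. Since $z^2s\ge1-s$, the first integral is at least
$$m\varphi(z)(1-e^{-2zs/m})\ge m\varphi(z)(1-e^{-2/x}).$$
In the second integral, $\varphi(z+y)\le\varphi(z)e^{-zy}$. The function $P(Y<-y)$ is at most $1-s$ and has integral $m$. So the second integral is at most $m\varphi(z)(1-e^{-x})/x$. Finally,
$$1-e^{-2/x}\ge\frac2{2+x}\ge\frac{1-e^{-x}}x.\qquad\square$$

**Proof of Theorem 5** It suffices to show that, for any sequence of isotropic bodies $K\subset\mathbb R^d$ and unit vectors $v$ with $d\to\infty$,
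$$\operatorname{vol}(K^\varepsilon\cap H_v)/\operatorname{vol}(K^\varepsilon)\to0,\qquad H_v=\{\langle v,w\rangle\ge\delta\}.\tag{17}$$
Indeed, richness then gives $Q_1(H_v)<\varepsilon$ for all $v$ and large $d$. For dense $X_{\mathcal U}$ this implies $|w_\infty|\le\delta$. An isotropic log-concave density on the line is at most $1$ [17], so every half-space of mass below $1/e-\delta$ lies in some $H_v$. This gives (13), and (3) identifies the limit of $A_d$.

By Lemma 6 and a diagonal argument, there are subsets $\Omega_d$ of the sphere, of measure tending to one, with the following property. On $\Omega_d$, both $\langle\omega,v\rangle$ and each supremum in Lemma 6 tend uniformly to zero.

Take any $\omega\in\Omega_d$ and any unit $v'$ with $\langle\omega,v'\rangle\to0$. Under $Q$, the pairs $(\langle\omega,w\rangle,\langle v',w\rangle)$ have uniformly exponential tails. Every subsequence thus has a further subsequence converging, with all moments, to an isotropic log-concave pair $(N,Y)$. All cumulants of order at least three that involve $N$ vanish. So $N$ is standard Gaussian and independent of $Y$.

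Define $z$ by $P(N\ge z)=\varepsilon$. Then $z>1.34>\sqrt{e-1}$. Choose $\tau>0$ so small that
$$P(N\ge z+\tau\delta/2)+\tau^2<\varepsilon\qquad\text{and}\qquad z'=z-\tau\delta/4>\sqrt{e-1}.$$

*Numerator of (17).* Taylor's formula gives
$$P(N+\tau Y\ge z+\tau\delta/2)\le P(N\ge z+\tau\delta/2)+\tau^2<\varepsilon.$$
Hence, for large $d$ and all $\omega\in\Omega_d$, the half-space $\{\langle\omega+\tau v,w\rangle\ge z+\tau\delta/2\}$ has mass below $\varepsilon$ and misses $K^\varepsilon$. The support function of $K^\varepsilon\cap H_v$ is therefore at most $z-\tau\delta/2$ on $\Omega_d$. Elsewhere it is at most $\varepsilon^{-1/2}$, by Chebyshev's inequality. Urysohn's inequality then bounds $\operatorname{vol}(K^\varepsilon\cap H_v)$ by the volume of a ball of radius $z-\tau\delta/2+o(1)$.

*Denominator of (17).* We claim that $z'\Omega_d\subseteq K^\varepsilon$ for large $d$. Otherwise, along a subsequence, the boundary of some half-space of mass below $\varepsilon$ passes through a point $z'\omega$ with $\omega\in\Omega_d$. Write its unit normal as $b_1\omega+b_2v'$ with $v'\perp\omega$. Passing to a further subsequence, we get in the limit
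$$P(b_1(N-z')+b_2Y\ge0)\le\varepsilon.$$
If $b_1\le0$, this half-plane contains the origin and has mass at least $1/e$. If $b_1>0$, Lemma 7 gives it mass at least $P(N\ge z')>\varepsilon$. Both cases are contradictory, which proves the claim.

Since $K^\varepsilon$ is convex and contains the origin, it has at least half the volume of a ball of radius $z'$ for large $d$. As $z'>z-\tau\delta/2$, (17) follows. $\square$

## 4 Conclusions

On rich unlabeled sets, the initial Gibbs risk controls every round of self-learning. The loss is a factor $e+o(1)$ for fixed thresholds of at least $0.82$, and a universal constant down to $\varepsilon=e^{-\sqrt d}$. From there down to $\varepsilon=e^{-cd}$, the worst-case factor is $\exp(\Theta(\ln^2(1/\varepsilon)/d))$. With unlimited data of full support, the output does not depend on the marginal distribution, so in this model self-learning does not seek regions of low density.

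Our results assume exact retraining and a flat prior. They do not cover the boosting implementation of [2], and they do not say how many unlabeled examples make a set rich. The order of $A_d(\varepsilon)$ for $\varepsilon<e^{-cd}$ also remains open.
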